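\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\curl}{\operatorname{curl}}

\title{Nonlinear blind separation of interacting sources\\ from local velocity correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\small
Levin proposed to perform nonlinear blind source separation (BSS) by finding coordinates in which the local velocity covariance matrix is block-diagonal throughout state space. His solution applies to independent sources, for which each block depends only on the state of its own source. This paper removes that restriction: the sources may interact, and every block may depend on the whole state. We prove that the covariance field generically determines the number of sources, their dimensions, and the sources themselves, with no leftover rotation, unless the source dimensions are $(1,m)$, $(2,2)$, or $(1,1,1)$. In each of these three cases, local uniqueness fails for every analytic covariance field, so the list is exact. In all other cases, the exceptional fields have infinite codimension, the source subspaces at a point are found by solving finitely many polynomial equations there, and the solution is stable under small cross correlations. For $n$ scalar sources, the curvature tensor at a point generically determines the source directions if and only if $n\geq 6$. The results use only second-order statistics of a single regime, and they apply to Gaussian velocities and to diffusions with arbitrary drift.
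\end{abstract}

\section*{\centering 1. INTRODUCTION}

The parts of a natural system are seldom independent. The concentration of one chemical controls the production of another, and the activity of one group of neurons sets both the mean and the variability of the activity of the next. Nevertheless, each part often has random fluctuations of its own. If such a system is watched through unknown nonlinear sensors, can its parts be recognized from their fluctuations alone?

In blind source separation (BSS), one observes an $n$-component time series
\begin{equation}
\tilde x(t)=f[x(t)],
\end{equation}
where the invertible function $f$ and the source $x(t)$ are both unknown. When $f$ is linear, independent scalar sources can be recovered if at most one is Gaussian~\cite{Comon}. When $f$ is nonlinear, independence at a single instant is too weak a criterion~\cite{HP}, and temporal structure is brought in. Recovery is known to be possible for independent diffusions~\cite{SC} and for broad classes of independent time series and stochastic processes~\cite{HM,SO}.

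Levin~\cite{Levin} proposed a geometric criterion. The local covariance matrix of the velocity is a contravariant metric on state space, and one looks for coordinates in which it is diagonal, or block-diagonal, at every point. To find them, he assumes that the density of states and velocities factorizes. Each block then depends only on its own coordinates, so that the metric is a Riemannian product. The projectors onto the source subspaces are parallel and commute with the curvature tensor, as in de Rham's decomposition~\cite{KN}, and this determines the sources up to a rotation of the flat factor. The criterion itself makes sense without independence. However, once a block depends on another source, the projectors are no longer parallel, and the argument gives neither a construction nor uniqueness. Indeed, uniqueness cannot hold without qualification, because a flat metric is diagonal in both Cartesian and polar coordinates.

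In this paper, we determine when the criterion alone is enough. For $p\geq2$ sources with dimensions $n_1,\dots,n_p$ and arbitrary interactions, block-diagonality generically identifies the sources, on every open patch of state space, if and only if
\begin{equation}\label{eq:rigid}
\sum_{a<b}n_an_b>n .
\end{equation}
Thus, four scalar sources can be separated, and so can two sources with dimensions two and three, but three scalar sources cannot. Neither $p$ nor the $n_a$ need be known in advance. We also give polynomial equations that take the place of Levin's commutation relation, together with an error bound. For six or more scalar sources, these equations can be taken to involve only the curvature tensor at one point, which is the same information that Levin's equations use.

These results differ from earlier ones in several respects. First, Levin's later methods~\cite{Levin09,Levin17} retain independence and use higher-order local velocity correlations, which add no information when the velocities are locally Gaussian. Second, the closest results for interacting sources need more than one covariance field. Yao, Chen and Zhang~\cite{Yao} use a discrete-time transition density that factorizes over the sources and satisfies a variability condition. Wang et al.~\cite{Wang} allow an arbitrary drift, but require two regimes with different constant diagonal diffusion matrices. Third, the geometric literature has concentrated on the \emph{existence} of such coordinates. Every smooth three-dimensional metric can be locally diagonalized~\cite{DY}, and every analytic four-dimensional metric can be locally put in $2+2$ block form~\cite{GV}, whereas there are curvature obstructions to diagonalization when $n\geq 4$~\cite{Tod,GM}. Inequality~(\ref{eq:rigid}) is the familiar count of equations against unknown functions that underlies those papers. The count does not establish \emph{uniqueness}. Our metrics already belong to the thin class for which the overdetermined equations have one solution, and a second solution may overlap the first in many ways. Moreover, the equations for two blocks are degenerate in every direction, as was noticed for the $2+2$ case in~\cite{GV}. To our knowledge, the classification given here is new.

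Section 2 states and proves the uniqueness theorems and describes the separation procedure. Section 3 gives examples, and Section 4 discusses the scope of the results. The Appendix shows that the thresholds cannot be lowered.

\section*{\centering 2. THEORY}

This section first reduces uniqueness to a question about Taylor coefficients at one point, and then uses the answer to construct the sources.

Let the source state range over a connected open set $U\subset\R^n$, and let $f$ be a smooth diffeomorphism from $U$ onto its image. As in~\cite{Levin}, define
\begin{equation}
G(x)=\operatorname{Cov}(\dot x\mid x),
\end{equation}
and assume that $G$ is smooth and positive definite. The observer knows the corresponding matrix of the measurements, $\tilde G(f(x))=Df(x)\,G(x)\,Df(x)^T$.

A \emph{type} is a list $\lambda=(n_1,\dots,n_p)$ of positive integers with sum $n$. It divides the indices into consecutive groups $I_1,\dots,I_p$, and source $a$ is $x_{(a)}=(x_i)_{i\in I_a}$. Let $\mathcal S_\lambda$ be the space of symmetric matrices that are block-diagonal with respect to these groups. Our only structural assumption is that
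\begin{equation}
G(x)\in\mathcal S_\lambda\quad\text{for every }x\in U .
\end{equation}
We call such a $G$ a \emph{field of type $\lambda$}. The case $p=1$ is allowed and imposes no condition.

A type is \emph{rigid} if it satisfies~(\ref{eq:rigid}). For $p=2$, that inequality reads $(n_1-1)(n_2-1)>1$. For $p\geq3$, its left side is at least $n_1n_2+n_2n_3+\dots+n_pn_1\geq n$, and equality holds throughout only for three scalar sources. Hence, up to order, the non-rigid types with $p\geq2$ are
\begin{equation}\label{eq:list}
(1,m)\ \ (m\geq1),\qquad(2,2),\qquad(1,1,1).
\end{equation}

A proposed separation may have a different type $\mu=(m_1,\dots,m_q)$, with groups $K_1,\dots,K_q$. Call $(i,j)$ a \emph{cross pair} if $i$ and $j$ lie in different groups $K_b$. For an $n\times n$ matrix $J$, put
\begin{equation}
E_\mu(G,J)=\big((JGJ^T)_{ij}\big)_{(i,j)\text{ a cross pair}} .
\end{equation}
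A \emph{decorrelating chart of type $\mu$} is a smooth map $y$ from an open subset of $U$ to $\R^n$, with $Dy$ invertible and $E_\mu(G,Dy)=0$. Composition with $f$ identifies these charts with the transformations of the measurements that satisfy Levin's criterion.

Say that source $a$ \emph{feeds} row $i$ of $J$ if that row has a nonzero entry in the columns $I_a$. A cross pair is \emph{active} if some source feeds both of its rows. The matrix $J$ is \emph{mixed} if it has an active pair, and \emph{unmixed} otherwise. If $w$ is a real or complex row vector and $H$ runs through $\mathcal S_\lambda$, then $wH$ runs through all rows supported on those groups $I_a$ on which $w$ is nonzero. Consequently,
\begin{equation}\label{eq:active}
(i,j)\text{ is active}\iff(JHJ^T)_{ij}\neq0\text{ for some }H\in\mathcal S_\lambda .
\end{equation}
Suppose that $Dy$ is invertible and unmixed throughout a box. Each source then feeds exactly one output group, and by continuity this group is the same throughout the box. Each output group is therefore a locally invertible function of its own set of sources. If $\mu=\lambda$, the chart merely permutes the sources and reparameterizes each of them. Accordingly, a field of type $\lambda$ is called \emph{locally identifiable} if every decorrelating chart of type $\lambda$ has an unmixed Jacobian everywhere.

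Write $j^kG(x)$ for the $k$-jet of $G$, that is, the list of its derivatives of order at most $k$ at $x$. Set
\begin{equation}
N_k=\binom{n+k}{n},\qquad c_k=n+N_k\Big(1-\frac{n^2}{k+1}\Big).
\end{equation}
Note that $c_k>n$ for $k\geq n^2$, and that $c_k\to\infty$ as $k\to\infty$.

\begin{theorem}\label{thm:main}
Fix any type $\lambda$ and any $k\geq n^2$. There are integers $r\geq k$ and $N\geq1$, and a real polynomial $\Delta$ on the space of $k$-jets of $\mathcal S_\lambda$-valued functions, whose real zero set has codimension at least $c_k$, with the following properties. Let $G$ be a field of type $\lambda$, let $\mu$ be any rigid type, let $y$ be a smooth map into $\R^n$ defined near $x$, and put
\[
\varepsilon=\max_{|\alpha|\leq r}\big|\partial^\alpha[E_\mu(G,Dy)](x)\big| .
\]
\begin{itemize}
\item[(a)] If $\Delta(j^kG(x))\neq0$, $\det Dy(x)\neq0$, and $\varepsilon=0$, then $Dy(x)$ is unmixed.
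\item[(b)] Suppose that, at $x$, the $r$-jets of $G$ and $Dy$ are bounded by $M$, and that $|\Delta(j^kG)|$, $\det G$, and $|\det Dy|$ are at least $1/M$. Then, for every source $a$ and every cross pair $(i,j)$,
\[
\Big|\frac{\partial y_i}{\partial x_{(a)}}(x)\Big|\,\Big|\frac{\partial y_j}{\partial x_{(a)}}(x)\Big|\leq C\varepsilon^{1/N},
\]
where $C$ depends only on $\lambda$, $k$, and $M$.
\end{itemize}
For types $\mu$ with at least four groups, one may take $r=k$.
\end{theorem}

The proof treats both $G$ and $y$ as unknowns. A chart supplies $n$ free functions, so the aim is to show that a mixed chart imposes at least $n+1$ independent equations. In the next two lemmas, all matrices and jets are complex.

Let $F(G,J)$ be a finite list of polynomials in $G\in\mathcal S_\lambda$ and $J\in\C^{n\times n}$. For a row vector $\xi$, its \emph{symbol} at $(G,J)$ is the linear map
\[
\sigma_\xi(H,v)=dF_{(G,J)}(H,v\xi),\qquad H\in\mathcal S_\lambda,\quad v\in\C^n ,
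\]
where $v$ is a column. The \emph{rank} of $F$ at $(G,J)$ is the maximum over $\xi$ of the rank of $\sigma_\xi$.

\begin{lemma}\label{lem:count}
Consider pairs of polynomial maps $(G,y)$, where $G$ is $\mathcal S_\lambda$-valued of degree at most $k$, and $y$ has degree at most $k+1$ with $y(0)=0$. Let $V$ be the set of pairs for which $F(G,Dy)=O(|x|^{k+1})$ and $F$ has rank at least $n+1$ at $(G(0),Dy(0))$. The Zariski closure $Z_F$ of the projection of $V$ to the space of $G$'s has codimension at least $c_k$.
\end{lemma}

\begin{proof}
The set $V$ is locally closed in the Zariski topology. At a given point of $V$, choose a sublist $F'$ of $n+1$ polynomials whose symbol $\sigma'_\xi$ is onto $\C^{n+1}$ for one $\xi$, and hence for a dense set of $\xi$. Let $\Phi(G,y)$ be the Taylor polynomial of degree $k$ of $F'(G,Dy)$. For $0\leq j\leq k$, the differential of $\Phi$ sends the variation
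\[
\delta G=(\xi x)^jH,\qquad\delta y=\frac{(\xi x)^{j+1}}{j+1}\,v
\]
to $(\xi x)^j\sigma'_\xi(H,v)$ plus terms of higher degree. As $\xi$ ranges over a dense set, the powers $(\xi x)^j$ span the homogeneous polynomials of degree $j$. Descending induction on $j$ shows that $d\Phi$ is onto. Thus, near the given point, $V$ lies in a manifold of codimension $(n+1)N_k$. With $d=\dim\mathcal S_\lambda$ and $N_{k+1}=N_k(1+\frac{n}{k+1})$, we obtain
\[
\dim V\leq dN_k+n(N_{k+1}-1)-(n+1)N_k=dN_k-c_k .
\]
The space of $G$'s has dimension $dN_k$, and neither projection nor Zariski closure increases dimension.
\end{proof}

The list $E_\mu$ alone does not always have rank $n+1$ at a mixed matrix. It turns out that the rank can fall short only when some entries of $J$ vanish, and that the vanishing of those entries supplies the missing equation. For a set $\Omega$ of matrix positions, let $F_{\mu,\Omega}$ consist of $E_\mu$ together with the entries $J_{il}$, $(i,l)\in\Omega$.

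\begin{lemma}\label{lem:rank}
Let $\mu$ be rigid, let $G\in\mathcal S_\lambda$ and $J$ be invertible, and suppose that $J$ is mixed. If $\Omega$ is the set of positions of the zero entries of $J$, then $F_{\mu,\Omega}$ has rank at least $n+1$ at $(G,J)$. If $q\geq4$, this is already true of $E_\mu$.
\end{lemma}

\begin{proof}
Put $\eta=JG\xi^T$, which is an invertible linear function of $\xi$. The symbol of $E_\mu$ consists of the cross entries of
\begin{equation}\label{eq:symbol}
JHJ^T+v\eta^T+\eta v^T,
\end{equation}
and the symbol of $J_{il}$ is $v_i\xi_l$. In the first three cases below, we choose $H$ and $\xi$ so that $(t,v)\mapsto\sigma_\xi(tH,v)$ is injective on $\C^{n+1}$. Let $\Gamma$ be the graph on $\{1,\dots,n\}$ whose edges are the cross pairs.

\emph{Case 1: $q\geq3$, and an active pair $(i,j)$ lies on a four-cycle $i,j,l,m$ of $\Gamma$.} By~(\ref{eq:active}), choose $T=JHJ^T$ with $T_{ij}\neq0$. Choose $\eta$ with no zero entries and with
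\[
\frac{T_{ij}}{\eta_i\eta_j}-\frac{T_{jl}}{\eta_j\eta_l}+\frac{T_{lm}}{\eta_l\eta_m}-\frac{T_{mi}}{\eta_m\eta_i}\neq0 .
\]
Suppose that $\sigma_\xi(tH,v)=0$, and write $z_s=v_s/\eta_s$. On every edge $(s,s')$ we have
\[
t\,\frac{T_{ss'}}{\eta_s\eta_{s'}}+z_s+z_{s'}=0 .
\]
The alternating sum around the four-cycle gives $t=0$. Then $z_s=-z_{s'}$ on every edge. Since $\Gamma$ is connected and contains a triangle, $z=0$.

To see what remains when $q\geq3$, consider an edge with $i\in K_1$ and $j\in K_2$. If $q\geq4$, it is completed to a four-cycle by $l\in K_3$ and $m\in K_4$, which proves the last assertion of the lemma. If $|K_1|\geq2$, it is completed by $l\in K_1\setminus\{i\}$ and $m\in K_3$, and the case $|K_2|\geq2$ is symmetric. After reordering the groups, only the following case is left.

\emph{Case 2: $\mu=(1,1,m)$ with $m\geq2$, and $(1,2)$ is the only active pair.} A source that feeds row 3 feeds neither row 1 nor row 2. Hence $(1,l),(2,l)\in\Omega$ for some $l$. Choose $T=JHJ^T$ with $T_{12}\neq0$, and choose $\xi$ with $\xi_l\neq0$ and $\eta_1\neq0$. If $\sigma_\xi(tH,v)=0$, the symbols of $J_{1l}$ and $J_{2l}$ give $v_1=v_2=0$. The entry $(1,2)$ then gives $t=0$, and the entries $(1,j)$ give $v_j=0$ for $j\geq3$.

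From now on $q=2$, so $m_1,m_2\geq2$ and one of them is at least 3. Subscripts 1 and 2 on $J$, $v$, and $\eta$ now denote the two groups of rows. The symbol of $E_\mu$ is the $m_1\times m_2$ matrix
\[
J_1HJ_2^T+v_1\eta_2^T+\eta_1v_2^T .
\]

\emph{Case 3: some source feeds no row of one group, say $K_2$.} Then $K_2\times\{l\}\subset\Omega$ for some $l$. Since $J$ is mixed, we can choose $H$ with $T=J_1HJ_2^T\neq0$. Since $m_2\geq2$, we can choose $\xi$ so that $\xi_l\neq0$ and $\eta_2^T$ is linearly independent of some nonzero row of $T$. If $\sigma_\xi(tH,v)=0$, then $v_2=0$ and $tT+v_1\eta_2^T=0$. The chosen row gives $t=0$, and then $v_1=0$.

\emph{Case 4: every source feeds a row of each group.} We may assume that $m_2\geq3$. Choose a row $\beta$ such that $\beta J_1$ is nonzero on every $I_a$. Choose $\eta_1\neq0$ with $\beta\eta_1=0$, and any $\eta_2\neq0$. The map $v\mapsto v_1\eta_2^T+\eta_1v_2^T$ has kernel spanned by $(\eta_1,-\eta_2)$, so its image $L$ has dimension $n-1$. Left multiplication by $\beta$ sends $L$ into the line spanned by $\eta_2^T$. On the other hand, $\beta J_1H$ runs through all rows of length $n$, so $\beta J_1HJ_2^T$ runs through all rows of length $m_2$. The image of the symbol therefore has dimension at least $m_2-1\geq2$ modulo $L$, and the rank is at least $n+1$.
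\end{proof}

One difficulty remains: an entry of $Dy$ may vanish at a point without its derivatives vanishing there. We deal with it by passing to differential ideals, as in Ritt's theorem of zeros~\cite{Ritt}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Z$ be the union of the finitely many sets $Z_{F_{\mu,\Omega}}$ with $\mu$ rigid and $\Omega$ arbitrary. By Lemma~\ref{lem:count}, it has complex codimension at least $c_k$. It is invariant under conjugation, so it is the common zero set of finitely many real polynomials. Let $\Delta$ be the sum of their squares. Then $\Delta$ vanishes on $Z$. Its real zeros are the real points of $Z$, which have real codimension at least $c_k$.

Fix a rigid $\mu$. Let $\mathcal A$ be the polynomial ring over $\C$ whose variables are the independent entries of all the $\partial^\alpha G$ and all the $\partial^\beta y_i$ with $|\beta|\geq1$. The $\partial_l$ act on $\mathcal A$ as derivations. Write $J=Dy$, and let $\mathcal I$ be the ideal generated by all derivatives, of order zero or more, of the entries of $E_\mu(G,J)$. For a constant $H\in\mathcal S_\lambda$ and a cross pair $(i,j)$, put
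\[
P=\Delta\cdot\det G\cdot\det J\cdot(JHJ^T)_{ij}.
\]
We claim that a power of $P$ lies in $\mathcal I$.

If not, there is a prime ideal $\mathfrak p$, minimal over $\mathcal I$, with $P\notin\mathfrak p$. This ideal is closed under differentiation. Indeed, if $a\in\mathfrak p$, minimality gives $s\notin\mathfrak p$ and $m\geq1$ with $sa^m\in\mathcal I$. Then $\partial_l^m(sa^m)$ lies in $\mathcal I$ and is congruent to $m!\,s\,(\partial_la)^m$ modulo $a$, so $\partial_la\in\mathfrak p$.

Let $\Omega=\{(s,l):J_{sl}\in\mathfrak p\}$. It follows that $\mathfrak p$ contains $F_{\mu,\Omega}$ and all of its derivatives. Let $\mathcal A_k$ be the subring generated by the finitely many variables with $|\alpha|\leq k$ and $|\beta|\leq k+1$. The prime ideal $\mathfrak p\cap\mathcal A_k$ does not contain $P\prod_{(s,l)\notin\Omega}J_{sl}$. By Hilbert's Nullstellensatz, it has a complex zero at which this product is nonzero. That zero is a pair of jets with the following properties: $F_{\mu,\Omega}$ vanishes to order $k$; the matrices $G$ and $J$ are invertible; $J$ is mixed, by~(\ref{eq:active}); and the zero pattern of $J$ is exactly $\Omega$. By Lemma~\ref{lem:rank}, the jet of $G$ belongs to $Z$. Hence $\Delta=0$ there, which contradicts $P\neq0$ and proves the claim.

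There are finitely many types $\mu$, cross pairs, and elements $H$ of a real basis of $\mathcal S_\lambda$. So there are $r\geq k$ and $N$ such that, for all of them,
\begin{equation}\label{eq:identity}
\big[\Delta\cdot\det G\cdot\det J\cdot(JHJ^T)_{ij}\big]^N=\sum_{|\alpha|\leq r}Q_\alpha\cdot\partial^\alpha E_\mu ,
\end{equation}
where the $Q_\alpha$ are vectors of polynomials in the $r$-jets of $G$ and $J$. Part (a) follows from~(\ref{eq:identity}) and~(\ref{eq:active}). Under the hypotheses of (b), Eq.~(\ref{eq:identity}) and linearity in $H$ give $|(JHJ^T)_{ij}|\leq C\varepsilon^{1/N}$ for all real $H\in\mathcal S_\lambda$ of operator norm at most one. Let $w$ and $w'$ be the parts of rows $i$ and $j$ in the columns $I_a$. If both are nonzero, take $H$ to be zero outside block $a$, and on that block a symmetric orthogonal matrix taking $w/|w|$ to $w'/|w'|$. Then $(JHJ^T)_{ij}=|w||w'|$, which proves (b).

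Finally, let $q\geq4$. The last assertion of Lemma~\ref{lem:rank} shows that $P$ vanishes at every complex common zero of the $\partial^\alpha E_\mu$ with $|\alpha|\leq k$. The Nullstellensatz in $\mathcal A_k$ then gives~(\ref{eq:identity}) with $r=k$.
\end{proof}

We can now give the classification. The space of fields of type $\lambda$ on $U$ is given the Whitney $C^\infty$ topology.

\begin{theorem}\label{thm:class}
\begin{itemize}
\item[(a)] For every type $\lambda$, the fields with $\Delta(j^kG(x))\neq0$ at every $x\in U$ form an open dense set. For such a field, every decorrelating chart of every rigid type has an unmixed Jacobian everywhere. In particular, if $\lambda$ is rigid, these fields are locally identifiable.
\item[(b)] If $\lambda$ is one of the types in~(\ref{eq:list}), no field that is real-analytic near some point is locally identifiable. Consequently, the locally identifiable fields of that type have empty interior.
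\end{itemize}
\end{theorem}

\begin{proof}
The zero set of $\Delta$ is closed, which gives openness. It is a finite union of submanifolds~\cite{BCR}, each of codimension at least $c_k>n$. Thom's transversality theorem~\cite{GG} states that the maps whose $k$-jet is transverse to a given submanifold of jet space form a residual set, and residual sets are dense. Because $\dim U=n$, transversality to these submanifolds means avoiding them. The rest of (a) is Theorem~\ref{thm:main}(a). Part (b) is proved in the Appendix.
\end{proof}

How small is the set that has been excluded? For any $s$, one can choose $k$ with $c_k>n+s$, and the same argument shows that a generic $s$-parameter family of fields contains no excluded member. In this sense, the non-identifiable fields of a rigid type have infinite codimension. They are also negligible in measure. Given any $G$, consider the $\mathcal S_\lambda$-valued polynomials $P$ of degree at most $k$ for which $\Delta(j^k(G+P))$ vanishes somewhere in $U$. They form a smooth image of $U\times\{\Delta=0\}$, whose dimension is less than that of the space of polynomials. So they have Lebesgue measure zero.

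The separation procedure is as follows. At a point $\tilde x_0$ of measurement space, and for each rigid type $\mu$, form the system
\begin{equation}\label{eq:system}
\partial^\alpha\big[E_\mu(\tilde G,D\tilde y)\big](\tilde x_0)=0\quad(|\alpha|\leq r),\qquad\det D\tilde y(\tilde x_0)\neq0 .
\end{equation}
This is a finite polynomial system for the real Taylor coefficients of $\tilde y$ up to order $r+1$, and its coefficients are computed from the data. If it has no solution, there is no decorrelating chart of type $\mu$ near $\tilde x_0$, whether or not the field is generic. The substitution $y=\tilde y\circ f$ turns~(\ref{eq:system}) into the same system in source coordinates. Therefore, if $\Delta(j^kG)$ has no zeros, Theorem~\ref{thm:main}(a) justifies these steps.

\begin{enumerate}
\item The rigid types for which~(\ref{eq:system}) is solvable are exactly the rigid types obtained from $\lambda$ by merging and reordering groups. If $\lambda$ is rigid, it is the solvable type with the most groups, up to order. This gives the number of sources and their dimensions. If $\lambda$ is not rigid, no rigid type is solvable, because merging decreases the left side of~(\ref{eq:rigid}).
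\item Suppose that $\lambda$ is rigid, and take any solution of type $\lambda$. Let $\tilde J=D\tilde y(\tilde x_0)$, and let $\Pi_a$ be the coordinate projector onto $I_a$. Since $\tilde J\,Df$ is unmixed, the matrices $\tilde J^{-1}\Pi_a\tilde J$ are, up to order, the true source projectors $Df\,\Pi_a\,Df^{-1}$.
\item Do this at each point and label the projectors continuously. The kernels of the $a$th projector are the tangent spaces to the level sets of $x_{(a)}$. Integrating them gives each source locally, up to reparameterization. If $U$ is a product of connected source domains, the level sets are connected and the recovery is global.
\end{enumerate}
No rotation is left to be found by linear BSS.

For scalar sources, far fewer derivatives are needed once $n\geq6$. Let $R$ be the curvature tensor of the metric $g=G^{-1}$. Call an orthonormal frame \emph{adapted} if
\begin{equation}\label{eq:adapted}
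R(e_i,e_j,e_k,e_l)=0\quad\text{whenever }i,j,k,l\text{ are distinct}.
\end{equation}
(From here on, $k$ is an ordinary index.) It is classical that the normalized coordinate frame of a diagonal metric is adapted~\cite{Tod,GM}. There are $2\binom n4$ equations for the $\binom n2$ parameters of a frame, and their use as an obstruction for $n\geq6$ appears in~\cite{Tod}. The question here is whether the solution is unique. Let $W$ be the space of algebraic curvature tensors on $\R^n$, and let $W_0$ be the subspace for which the standard frame is adapted. Frames are counted up to order and signs.

\begin{theorem}\label{thm:curv}
\begin{itemize}
\item[(a)] For $n\geq6$, there is a nonzero polynomial $\Theta$ on $W_0$ such that the standard frame is the only adapted frame of $R$ whenever $\Theta(R)\neq0$. For such $R$ and any $\hat R\in W$, a frame that minimizes the sum of squares of the components~(\ref{eq:adapted}) of $\hat R$ is within $C_R|\hat R-R|$ of the standard frame.
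\item[(b)] For $n=4$ and $n=5$, all tensors in some nonempty open subset of $W_0$ have more than one adapted frame.
\end{itemize}
\end{theorem}

For $n\leq3$, condition~(\ref{eq:adapted}) is empty. Part (b) is proved in the Appendix. The proof of (a) compares tangent spaces, in the way that Terracini's lemma is used for tensor decompositions~\cite{CO}.

\begin{proof}[Proof of (a)]
For symmetric matrices $A$ and $S$, define
\[
(A\wedge S)_{ijkl}=A_{ik}S_{jl}+A_{jl}S_{ik}-A_{il}S_{jk}-A_{jk}S_{il},
\]
and put $P_m=e_me_m^T$. Then $W_0$ consists of the tensors
\begin{equation}\label{eq:W0}
R=\sum_mP_m\wedge S_m
\end{equation}
with $S_m$ symmetric. Indeed, such a tensor lies in $W_0$, and its components $R_{mjml}=(S_m)_{jl}$ and $R_{mjmj}=(S_m)_{jj}+(S_j)_{mm}$, for distinct $m,j,l$, can be prescribed freely.

Given a sum of terms $A\wedge S$ and four distinct indices, let $M_{ij|kl}$ be the sum of the numbers $A_{ij}S_{kl}+A_{kl}S_{ij}$. The $ijkl$ component of the tensor is $M_{ik|jl}-M_{il|jk}$. So the tensor lies in $W_0$ exactly when the three pairings of every four-element set have the same value of $M$.

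An orthogonal matrix $O$ acts by $O\cdot(A\wedge S)=OAO^T\wedge OSO^T$, and its columns are adapted to $R$ exactly when $R\in O\cdot W_0$. For $X\in\so(n)$ and $R$ as in~(\ref{eq:W0}), the tensor $X\cdot R$ is congruent modulo $W_0$ to $\sum_m(XP_m-P_mX)\wedge S_m$, for which
\begin{equation}\label{eq:M}
M_{ij|kl}=X_{ij}(S_j-S_i)_{kl}+X_{kl}(S_l-S_k)_{ij}.
\end{equation}
Consider two conditions on $R\in W_0$.
\begin{itemize}
\item[(i)] For each set of five indices, if all components of $X\cdot R$ with four distinct indices in the set vanish, then $X_{ij}=0$ for all $i,j$ in the set.
\item[(ii)] For all distinct $a,b,c,d,k,l$, the matrix $D=S_l-S_k$ satisfies $D_{ab}D_{cd}\neq D_{ac}D_{bd}$.
\end{itemize}
Condition (ii) clearly holds outside a proper algebraic subset. Condition (i) asks that a $10\times10$ determinant be nonzero for each set of five indices. To see that this determinant is not identically zero, label the five indices modulo 5 and take
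\begin{equation}\label{eq:cyclic}
S_m=e_{m+1}e_{m+2}^T+e_{m+2}e_{m+1}^T .
\end{equation}
Equation~(\ref{eq:M}) gives
\begin{equation}\label{eq:three}
M_{12|34}=X_{12},\qquad M_{13|24}=0,\qquad M_{14|23}=-X_{14}.
\end{equation}
Equality of these values forces $X_{12}=X_{14}=0$, and cyclic shifts give all ten entries of $X$. Thus (i) also holds outside a proper algebraic subset. It implies that $X\mapsto X\cdot R$ is injective modulo $W_0$.

Let $\mathcal B\subset W_0$ be the semialgebraic set of tensors with a second adapted frame, and suppose that it has an interior point. Semialgebraic families of nonempty sets have semialgebraic selections, and semialgebraic maps are smooth on a dense open set~\cite{BCR}. So there is an open set on which (i) and (ii) hold and on which $R=O(R)\cdot R'(R)$, with $O$ smooth, $O(R)$ not a signed permutation, and $R'(R)\in W_0$. Differentiating this identity at one such $R$ gives
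\[
W_0+\so(n)\cdot R\ \subset\ O\cdot W_0+\so(n)\cdot R .
\]
By (i), the left side has dimension $\dim W_0+\dim\so(n)$, so the two sides are equal. Hence $O\cdot W_0\subset W_0+\so(n)\cdot R$.

Some column $u$ of $O$ has two nonzero entries, $u_a$ and $u_b$. Choose two other indices $k,l$. The tensor $uu^T\wedge(e_ke_l^T+e_le_k^T)$ lies in $O\cdot W_0$, so it is congruent modulo $W_0$ to $X\cdot R$ for some $X$. Its only possibly nonzero $M$-values are $M_{ij|kl}=u_iu_j$, with $i,j\notin\{k,l\}$. Since $n\geq6$, every pair of indices other than $\{k,l\}$ lies in a set of five that does not contain both $k$ and $l$. By (i), all entries of $X$ vanish except possibly $X_{kl}=-X_{lk}$. Comparison with~(\ref{eq:M}) on the sets $\{i,j,k,l\}$ now gives
\[
u_iu_j=X_{kl}(S_l-S_k)_{ij}\qquad\text{for distinct }i,j\notin\{k,l\}.
\]
Taking $(i,j)=(a,b)$ shows that $X_{kl}\neq0$. Any two further indices $c,d$ then violate (ii).

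Thus $\mathcal B$ has empty interior, and so it lies in the zero set of a nonzero polynomial. Let $\Theta$ be the product of that polynomial and the determinants in (i). Suppose that $\Theta(R)\neq0$, and let $\psi_R(O)$ be the vector of the components~(\ref{eq:adapted}) in the frame $O$. It vanishes only at signed permutations, where its differential is injective by (i). By compactness of the orthogonal group, $|\psi_R(O)|$ is at least a positive constant times the distance from $O$ to the signed permutations. A minimizer $\hat O$ of $|\psi_{\hat R}|$ satisfies $|\psi_R(\hat O)|\leq|\psi_{\hat R}(I)|+|\hat R-R|\leq2|\hat R-R|$, which gives the error bound.
\end{proof}

\section*{\centering 3. EXAMPLES}

This section describes systems that satisfy the assumptions of Section 2 although their sources are dependent.

First, consider a mechanical system in thermal equilibrium, with energy
\begin{equation}
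\tfrac12\,\dot x^Tm(x)\,\dot x+V(x),\qquad m(x)\in\mathcal S_\lambda .
\end{equation}
Given $x$, the velocity is Gaussian, and $G$ is a constant multiple of $m^{-1}$. The examples of~\cite{Levin} require each block of $m$ to depend on its own source alone, and $V$ to be a sum over sources. Here, both may couple all the sources. If $\lambda$ is rigid, Theorem~\ref{thm:class} identifies the sources for an open dense set of mass matrices, whatever the potential. Because the velocities are Gaussian, a decorrelating chart makes the velocity groups conditionally independent. Hence, for the types in~(\ref{eq:list}), requiring full conditional independence of the velocities would not restore uniqueness.

Second, let
\begin{equation}
dx=b(x,t)\,dt+\sigma(x)\,dw ,
\end{equation}
where $w$ is a standard Brownian motion and $\sigma$ is smooth, invertible, and block-diagonal. Each source is driven by its own noise, but the drift and the noise levels may depend on every source. Put $G=\sigma\sigma^T$. By It\^o's formula, the quadratic covariation of $f(x)$ grows at the rate $Df\,G\,Df^T$, so Section 2 applies with this rate in place of the velocity covariance. The drift plays no role. An unknown state-dependent change of clock is also harmless, because it multiplies $\tilde G$ by a positive function and leaves the solutions of~(\ref{eq:system}) unchanged.

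Third, let $n\geq6$, and take the diagonal field on $\R^n$ given by
\begin{equation}
G_{mm}(x)=\exp(x^TS_mx),\qquad m=1,\dots,n .
\end{equation}
At the origin, $g=I$ and its first derivatives vanish, so the curvature tensor there is
\[
R_{ijkl}=\tfrac12(\partial_j\partial_kg_{il}+\partial_i\partial_lg_{jk}-\partial_i\partial_kg_{jl}-\partial_j\partial_lg_{ik}),
\]
which is exactly~(\ref{eq:W0}). In particular, every tensor in $W_0$ occurs. For almost every choice of the symmetric matrices $S_m$, we have $\Theta(R)\neq0$ at the origin. By analyticity, the same is then true on a dense set, with $R$ expressed in the normalized coordinate frame. By Theorem~\ref{thm:curv}, every decorrelating chart with scalar outputs is unmixed on that dense set, and hence everywhere by continuity. When all $S_m=0$, the metric is flat, and every rotation of the sources is a decorrelating chart. Almost every interaction in this family removes the ambiguity, however weak it is.

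\section*{\centering 4. DISCUSSION}

We have shown that the vanishing of local velocity cross correlations is, by itself, generically a sufficient criterion for nonlinear BSS, except for the three kinds of source dimensions in~(\ref{eq:list}). It determines the number of sources and their dimensions as well as the source subspaces, and it does so through polynomial equations at a single point. The information comes from the interactions, which make the metric rigid.

How does this relate to the independent case? Suppose that $n\geq4$ and that the metric is locally a product of factors with dimensions $m_1\geq1$ and $m_2\geq2$. Applying the first construction of the Appendix to the second factor gives decorrelating charts of the rigid type $(m_1,1,m_2-1)$, with infinitely many different splittings at each point. Thus $\Delta$ vanishes for every product metric. For independent sources, decorrelation alone therefore allows spurious splittings, and the product structure used in~\cite{Levin} is still needed. Conversely, every system identified by Theorem~\ref{thm:class}(a) is inseparable in the sense of~\cite{Levin}. The two methods can be used in succession: Levin's separates mutually independent clusters, and~(\ref{eq:system}) then resolves each generic cluster of rigid type into its interacting parts.

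What are the limitations? The system~(\ref{eq:system}) is finite, but we make no claim that it can be solved efficiently. The derivative order $n^2$ is only an upper bound. For separations into two or three groups, the proof gives no explicit value of $r$, and the exponent $N$ is not explicit in any case. The error bounds are deterministic, and we have not converted them into sample sizes. Finally, Theorem~\ref{thm:class}(b) concerns local charts. It leaves open whether global conditions can identify the sources for the types in~(\ref{eq:list}).

\section*{\centering APPENDIX: SHARPNESS OF THE THRESHOLDS}

\begin{proof}[Proof of Theorem~\ref{thm:class}(b)]
Let $G$ be analytic near $x_0$. The Jacobian of a chart splits the cotangent space at $x_0$ into the row spaces of its output groups, and unmixed matrices give only finitely many such splittings. So it suffices to construct decorrelating charts with infinitely many splittings. The existence of charts of these types is known~\cite{DY,GV}. We give constructions because we also need the freedom in the splitting.

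\emph{Type $(1,m)$.} For any nonzero row $\xi$, let $y_1=\xi x$, and let $y_2,\dots,y_n$ be independent local first integrals of the vector field $G\xi^T$. This is a chart because $\xi G\xi^T>0$, and it is decorrelating. Analyticity is not needed here.

\emph{Type $(1,1,1)$.} Let $J=O\,G(x_0)^{-1/2}$ for any orthogonal $O$, and choose a real $\xi$ such that $\eta=JG(x_0)\xi^T$ has no zero entries. Use linear coordinates in which $t=\xi(x-x_0)$ is the first. By~(\ref{eq:symbol}), the derivative of the three equations $E_\mu=0$ with respect to $\partial_ty$ is $v\mapsto(v_i\eta_j+v_j\eta_i)_{i<j}$, whose determinant is $\pm2\eta_1\eta_2\eta_3$. The equations can therefore be solved analytically for $\partial_ty$. The Cauchy--Kovalevskaya theorem, with $y=J(x-x_0)$ on $t=0$, gives a solution with $Dy(x_0)=J$.

\emph{Type $(2,2)$.} Let $*$ be the Hodge operator of $g=G^{-1}$. We seek a nonvanishing two-form $\alpha$ and a function $u$ with
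\begin{equation}\label{eq:maxwell}
d\alpha=0,\qquad d(e^u{*\alpha})=0,
\end{equation}
and with $\alpha\wedge\alpha=0$. Both $\alpha$ and $e^u{*\alpha}$ are then closed of rank two. By Darboux's theorem, they are locally $dy_1\wedge dy_2$ and $dy_3\wedge dy_4$. Their planes are orthogonal complements, so $y$ is a decorrelating chart.

Use analytic Gaussian coordinates, in which $g=dt^2+\gamma_t$ and $x_0$ lies on $t=0$. Write $d_3$ and $*_3$ for the operators of the slices, and put $\curl=*_3d_3$. Let $\alpha=dt\wedge\sE+*_3\sB$, where $\sE$ and $\sB$ are one-forms on the slices. Then $*\alpha=dt\wedge\sB+*_3\sE$, and $\alpha\wedge\alpha=\phi\,\mathrm{vol}$ with $\phi=\langle\alpha,*\alpha\rangle=2\langle\sE,\sB\rangle$. Equations~(\ref{eq:maxwell}) consist of the constraints
\begin{equation}\label{eq:constraints}
d_3(*_3\sB)=0,\qquad d_3(e^u{*_3\sE})=0,
\end{equation}
and the evolution equations $\partial_t(*_3\sB)=d_3\sE$ and $\partial_t(e^u{*_3\sE})=d_3(e^u\sB)$. The evolution preserves the constraints because $d_3^2=0$. It can be written as
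\begin{equation}\label{eq:evolution}
\nabla_t\sB=\curl\sE+\ell\sB,\qquad
\nabla_t\sE=\curl\sB+\ell\sE+*_3(d_3u\wedge\sB)-u_t\sE,
\end{equation}
where $\ell$ is an analytic field of endomorphisms determined by $\gamma_t$.

The function $u$ will be used to keep $\phi$ equal to zero. Write the Weitzenb\"ock formula as $d\delta+\delta d=\nabla^*\nabla+\mathcal W$, with $\mathcal W$ of order zero, and set
\[
Q=\langle\nabla\alpha,*\nabla\alpha\rangle+\langle\mathcal W\alpha,*\alpha\rangle .
\]
The condition $Q=0$ plays the role of the consistency condition found in~\cite{GV}. If~(\ref{eq:maxwell}) holds, then $\delta\alpha=\iota_{\nabla u}\alpha$, and hence $(d\delta+\delta d)\alpha=\mathcal L_{\nabla u}\alpha$. Since $2(\mathcal L_{\nabla u}\alpha)\wedge\alpha=\mathcal L_{\nabla u}(\phi\,\mathrm{vol})$, we get
\begin{equation}\label{eq:phi}
\nabla^*\nabla\phi=2\langle(d\delta+\delta d)\alpha,*\alpha\rangle-2Q=\operatorname{div}(\phi\nabla u)-2Q .
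\end{equation}
The only term of $Q$ containing $t$-derivatives of the unknowns is $2\langle\nabla_t\sE,\nabla_t\sB\rangle$. Substituting~(\ref{eq:evolution}) gives
\[
Q=-2\kappa\,u_t+Q_0,\qquad\kappa=\langle\sE,\curl\sE+\ell\sB\rangle,
\]
where $Q_0$ is analytic in the position, the unknowns, and their first derivatives along the slices. Where $\kappa\neq0$, Eqs.~(\ref{eq:evolution}) and $Q=0$ thus form a Cauchy--Kovalevskaya system for $(\sE,\sB,u)$.

We need analytic initial data satisfying~(\ref{eq:constraints}), $\phi=\partial_t\phi=0$, and $\kappa(x_0)\neq0$. When $\langle\sE,\sB\rangle=0$, Eq.~(\ref{eq:evolution}) shows that $\partial_t\phi=0$ is equivalent to
\begin{equation}\label{eq:kappa}
\kappa=-\langle\sB,\curl\sB+\ell\sE\rangle .
\end{equation}
Take $*_3\sB$ to be a closed two-form with affine coefficients, with any nonzero value at $x_0$. Closedness constrains only the trace of the first derivative of $\sB$ at $x_0$, so we can arrange that $|\langle\sB,\curl\sB\rangle|>\|\ell\|\,|\sB|$ there. Let $\omega_1,\omega_2$ be an analytic orthonormal frame of $\sB^\perp$ on the initial slice, and put $\sE=\cos\theta\,\omega_1+\sin\theta\,\omega_2$. Then $\sE\wedge d_3\sE$ equals $-d_3\theta\wedge\omega_1\wedge\omega_2$ plus terms without derivatives of $\theta$. So~(\ref{eq:kappa}) is an ordinary differential equation for $\theta$ along the integral curves of $\sB$, and it has a local analytic solution. Because $|\sE|=1$, it also gives $\kappa(x_0)\neq0$. The second constraint in~(\ref{eq:constraints}) is then an ordinary differential equation for $u$ along $\sE$, which we solve in the same way.

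Solve the Cauchy--Kovalevskaya system with these data. By~(\ref{eq:phi}), the analytic function $\phi$ satisfies a homogeneous linear elliptic equation with zero Cauchy data, so $\phi=0$. This gives a decorrelating chart. The plane of $\alpha(x_0)$ determines the ratio $|\sB|/|\sE|$ at $x_0$, which was an arbitrary positive number. Hence there are infinitely many splittings.

Finally, any field $G$ is a limit of fields $G+\chi(P-G)$, where $\chi$ is a fixed cutoff equal to one near $x_0$, and $P$ runs through $\mathcal S_\lambda$-valued polynomials converging to $G$ in $C^\infty$ on a ball containing the support of $\chi$. These fields are analytic near $x_0$, which proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curv}(b)]
For $n=4$, restrict the example~(\ref{eq:cyclic}) to the indices $1,\dots,4$. By~(\ref{eq:three}), the two equations~(\ref{eq:adapted}) have independent differentials at the standard frame. This remains true for nearby tensors in $W_0$, each of which therefore has a four-dimensional family of adapted frames.

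For $n=5$, let $R$ be given by~(\ref{eq:W0}) and~(\ref{eq:cyclic}), with indices modulo 5. The standard frame is a nondegenerate solution of ten equations in ten unknowns. So is its relabelling by the orthogonal map $\rho:e_j\mapsto e_{-j}$. We construct an orthogonal map $\tau$, not a signed permutation, such that $R$ has the same components in the frame $(\tau e_j)$ as in the frame $(\rho e_j)$.

Put $h_p=\sum_je^{2\pi ipj/5}e_j$, so that $\rho h_p=h_{-p}=\bar h_p$, and extend $R$ complex-multilinearly. Applying $\rho$ to all four arguments conjugates each component of $R$ in this basis. Since $R$ is invariant under the cyclic shift, a component vanishes unless its four indices sum to zero modulo 5. It also vanishes if an index occurs three times. The remaining multisets of indices are
\[
\{p,-p,q,-q\}\qquad\text{and}\qquad\{p,p,0,-2p\}\quad(p\neq0).
\]
Components of the first kind are real, by the symmetries of a curvature tensor. Components of the second kind are $0$ or $\pm z_p$, where $z_p=R(h_p,h_0,h_p,h_{-2p})$ and $z_{-p}=\bar z_p$.

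Define $\tau h_p=\tau_ph_p$, with $\tau_0=1$, $|\tau_p|=1$, and $\tau_{-p}=\bar\tau_p$. This is a real orthogonal map that commutes with the shift. It leaves components of the first kind unchanged. It multiplies $z_1$ by $\tau_1^2\tau_2^{-1}$ and $z_2$ by $\tau_1\tau_2^2$. The exponent matrix has determinant $5\neq0$, so these two phases can be chosen arbitrarily. Choose them to send $z_1$ to $\bar z_1$ and $z_2$ to $\bar z_2$. Then $\tau$ and $\rho$ have the same effect on every component.

If $\tau$ were a signed permutation, it would be plus or minus a power of the shift, and it would preserve $R$. Then $\rho$ would preserve $R$ too. This is false, because $R_{0102}=1$ and $R_{0403}=0$. Thus $(\tau e_j)$ is a second nondegenerate adapted frame. By the implicit function theorem, it persists for all tensors in a neighborhood of $R$ in $W_0$.
\end{proof}

\end{document}
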